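\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.9cm}

\newcommand\R{\mathbb{R}}
\newcommand\Rinf{\overline{\mathbb{R}}}
\newcommand\gf{\varphi}
\newcommand\mb{\mathbf{B}}
\newcommand\nrm[1]{\Vert #1\Vert}
\newcommand\env{\varphi_{\gamma}^{p}}
\newcommand\hope{\mathbf{prox}_{\gamma\varphi}^{p}}

\title{Differentiability and weak smoothness of the high-order\\ Moreau envelope through a single estimate}
\author{Claude}
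\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Kabgani and Ahookhosh on the high-order Moreau envelope (HOME) and the high-order proximal operator (HOPE). Their theorem states that, near a $p$-calm point of a $q$-prox-regular function with $q\ge\max\{2,p\}$, HOPE is single-valued and H\"older continuous and HOME is weakly smooth. We reduce it to one scalar inequality, valid for all $p>1$, using only elementary calculus and compactness. The argument allows larger proximal parameters and gives the optimal exponents: HOPE is Lipschitz continuous, and the gradient of HOME is H\"older continuous of order $\min\{1,p-1\}$. As a by-product, we settle the case $q<p$, which they left open: the conclusions hold if $q>2$ and can fail if $q=2$.

\medskip\noindent\textbf{Keywords} High-order Moreau envelope $\cdot$ High-order proximal operator $\cdot$ Prox-regularity $\cdot$ Calmness $\cdot$ Weak smoothness
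\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
\emph{Smoothing} makes gradient methods available for nonsmooth problems, and its standard instance is the \emph{Moreau envelope} \cite{Moreau}, the infimal convolution of the cost with a quadratic. For a proper lower semicontinuous (lsc) convex cost, this envelope has a Lipschitz continuous gradient and the associated \emph{proximal operator} is nonexpansive. Poliquin and Rockafellar \cite{PR} obtained a local counterpart for the nonconvex class of \emph{prox-regular} functions; see also \cite[Proposition~13.37]{RW}.

When the quadratic is replaced by a multiple of $\nrm{\cdot}^p$ with $p>1$, one obtains the \emph{high-order Moreau envelope} (HOME) and the \emph{high-order proximal operator} (HOPE); see, e.g., \cite{KA,KZA,KT}. For $p\neq2$, the Hessian of this regularizer vanishes or blows up at the origin. Results for regularizers with a positive definite Hessian, such as those in \cite{LWC}, therefore do not apply there.

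Kabgani and Ahookhosh \cite[Section~4]{KA} showed that HOME is nevertheless differentiable and weakly smooth near a $p$-calm point of a $q$-prox-regular function, provided $q\ge\max\{2,p\}$. This is the main result of their paper, and it consists of four theorems. Their proof, the only one known to us, treats $p\le2$ and $p\ge2$ by different chains of estimates. It uses bounds derived from the Banach space inequalities of Xu and Roach \cite{XR}, with a piecewise constant whose break point is computed numerically. It also draws on a uniform convexity inequality from \cite{Nesterov}, a H\"older estimate from \cite{RN}, and a differentiability criterion of Kecis and Thibault \cite{KT}.

The closest later work is that of Kabgani, Zamani, and Ahookhosh \cite[Theorems~8 and~9]{KZA}. For \emph{convex} costs, they prove that HOPE is Lipschitz continuous and deduce the optimal smoothness of HOME. Their idea is that the lower and upper bounds on increments of $u\mapsto\nrm{u}^{p-2}u$ carry a common weight, which cancels. Their argument needs a monotone subdifferential, and it still rests on \cite{XR,RN} and on the same differentiability criterion.

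\subsection{Contribution}
The paper makes the following contributions.
\begin{description}[leftmargin=0pt]
\item[(i) One elementary proof for all $p>1$.]
We prove the four theorems of \cite{KA} together (cf.\ Theorem~\ref{th:main} and Corollary~\ref{cor:KA}), without any of the results cited above. As in \cite{PR,KA}, we localize the proximal points and add two prox-regularity inequalities. As in \cite{KZA}, we cancel a common weight. We take this weight to be the mean of $\nrm{\cdot}^{p-2}$ over a segment, so that both bounds follow from the fundamental theorem of calculus. The key observation is that the same weight also absorbs the nonconvex error term. What remains is the scalar inequality \eqref{eq:scalar}.

\item[(ii) Optimal exponents and the case $q<p$.]
The proof improves both H\"older exponents of \cite{KA} by a factor of $q$, after which they are optimal (cf.\ Remark~\ref{rem:sharp}). Combined with a subdivision argument, it also covers $2<q<p$ (cf.\ Corollary~\ref{cor:open}), while Example~\ref{ex:fail} shows failure for $q=2<p$. The proof in (i) does not depend on these additions.
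\end{description}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and proves the inequalities we need. Section~\ref{sec:home} localizes HOPE near a $p$-calm point. Section~\ref{sec:diff} proves the main theorem and then treats $q<p$. Section~\ref{sec:disc} comments on the scope of the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and notations}\label{sec:prelim}
We work in $\R^n$ with the Euclidean norm, write $\mb(0;\varepsilon)$ for the open ball of radius $\varepsilon$ about the origin, and set $\Rinf:=\R\cup\{+\infty\}$. For $p>1$, let $J(u):=\nrm{u}^{p-2}u$, with $J(0):=0$. This continuous map is the gradient of $\frac1p\nrm{\cdot}^p$. We use the constants
\[
\alpha:=\min\{1,p-1\},\qquad \beta:=\max\{1,p-1\},\qquad r:=\max\{2,p\},\qquad c_p:=\frac{2^{2-p}}{p-1}.
\]
Estimates of the following kind are classical in the theory of the $p$-Laplacian; see, e.g., \cite{Lindqvist}. We include the proof.

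\begin{lemma}[Basic inequalities]\label{lem:ineq}
Let $p>1$, let $a,b\in\mb(0;\delta)$ with $v:=a-b\ne0$, and set $m:=\int_0^1\nrm{b+tv}^{p-2}\,dt$. Then:
\begin{enumerate}
\item\label{ineq:a} $c_p\nrm{v}^{p-2}\le m\le\delta^{p-2}$ if $p\ge2$, and both inequalities are reversed if $p<2$;
\item\label{ineq:b} $\langle J(a)-J(b),v\rangle\ge\alpha m\nrm{v}^2$ and $\nrm{J(a)-J(b)}\le\beta m\nrm{v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{ineq:a} With $t_0:=\min\{1,\nrm{b}/\nrm{v}\}$, the triangle inequality gives $|t-t_0|\,\nrm{v}\le\nrm{b+tv}\le\delta$ for $t\in[0,1]$. Raise this to the power $p-2$ and integrate. The integral
\[
\int_0^1|t-t_0|^{p-2}\,dt=\frac{t_0^{p-1}+(1-t_0)^{p-1}}{p-1}
\]
is at least $c_p$ for $p\ge2$ and at most $c_p$ for $p<2$, by convexity or concavity of $t\mapsto t^{p-1}$.

\ref{ineq:b} For $z\ne0$, the matrix $\nabla J(z)=\nrm{z}^{p-2}\big(I+(p-2)zz^{\top}/\nrm{z}^2\big)$ is symmetric, with eigenvalues between $\alpha\nrm{z}^{p-2}$ and $\beta\nrm{z}^{p-2}$. Both claims thus follow from
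$J(a)-J(b)=\int_0^1\nabla J(b+tv)\,v\,dt$.
This formula remains valid if the segment meets the origin, because $J$ is continuous and $m<\infty$.
\end{proof}

Let $\gf:\R^n\to\Rinf$ be finite at $y$. A vector $\zeta$ is a \emph{Fr\'echet subgradient} of $\gf$ at $y$ if $\gf(y')\ge\gf(y)+\langle\zeta,y'-y\rangle+o(\nrm{y'-y})$. The \emph{limiting subdifferential} $\partial\gf(y)$ consists of the limits of Fr\'echet subgradients at points $y^k\to y$ with $\gf(y^k)\to\gf(y)$. In particular, it contains every Fr\'echet subgradient at $y$.

As in \cite{KA}, the reference point is the origin and $\gf(0)=0$, which can be arranged by translation. We write
\[
G_\varepsilon:=\{(y,\zeta)\mid \zeta\in\partial\gf(y),\ \nrm{y}<\varepsilon,\ \nrm{\zeta}<\varepsilon,\ \gf(y)<\varepsilon\}.
\]

\begin{definition}[$p$-calmness and $q$-prox-regularity \cite{KA}]\label{def:reg}
Let $\gf:\R^n\to\Rinf$ be lsc with $\gf(0)=0$, and let $p>1$ and $q\ge2$.
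\begin{enumerate}
\item The origin is a \emph{$p$-calm point} of $\gf$ with constant $M>0$ if $\gf(y)+M\nrm{y}^p>0$ for all $y\ne0$.
\item The function $\gf$ is \emph{$q$-prox-regular} at $0$ for $0\in\partial\gf(0)$, with constants $\varepsilon>0$ and $\rho\ge0$, if
\begin{equation}\label{eq:qprox}
\gf(y')\ge\gf(y)+\langle\zeta,y'-y\rangle-\frac\rho2\nrm{y'-y}^q,\qquad\forall (y,\zeta)\in G_\varepsilon,\ \forall y'\in\mb(0;\varepsilon).
\end{equation}
\end{enumerate}
\end{definition}
Condition \eqref{eq:qprox} persists when $\varepsilon$ is decreased. Adding two instances of it gives
\begin{equation}\label{eq:hypo}
\langle\zeta_1-\zeta_2,y_1-y_2\rangle\ge-\rho\nrm{y_1-y_2}^q,\qquad\forall (y_1,\zeta_1),(y_2,\zeta_2)\in G_\varepsilon.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{High-order regularization near a calm point}\label{sec:home}
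In this section, we recall HOPE and HOME and show that proximal points near a $p$-calm point produce pairs in $G_\varepsilon$.

\begin{definition}[HOPE and HOME]
Let $p>1$, $\gamma>0$, and $h:=\frac1{p\gamma}\nrm{\cdot}^p$, so that $\nabla h=\frac1\gamma J$. For a proper function $\gf:\R^n\to\Rinf$, HOPE and HOME are, respectively,
\[
\hope(x):=\mathop{\arg\min}_{y\in\R^n}\big(\gf(y)+h(x-y)\big),\qquad
\env(x):=\inf_{y\in\R^n}\big(\gf(y)+h(x-y)\big).
\]
\end{definition}

The next lemma appears in \cite{KA} for $\gamma<2^{1-p}/(pM)$. Working with one sublevel set shortens the proof, and the triangle inequality removes the factor $2^{1-p}$.

\begin{lemma}[Localization of HOPE]\label{lem:loc}
Let $p>1$, let $\gf:\R^n\to\Rinf$ be lsc with $\gf(0)=0$, and let $0$ be a $p$-calm point with constant $M$. Let $0<\gamma<\frac1{pM}$. Then $\hope$ has nonempty values. Moreover, for all $\varepsilon,\delta>0$, there is an open ball $U\subseteq\mb(0;\varepsilon)$ about $0$ such that
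\[
\nrm{x-y}<\delta\quad\text{and}\quad\big(y,\nabla h(x-y)\big)\in G_\varepsilon,\qquad\forall x\in U,\ \forall y\in\hope(x).
\]
\end{lemma}
\begin{proof}
Set $\theta:=(p\gamma M)^{1/p}<1$. The set $S:=\{y\mid\gf(y)+h(x-y)\le h(x)\}$ is closed and contains $0$. For $y\in S$, calmness gives $\nrm{x-y}^p\le\nrm{x}^p+\theta^p\nrm{y}^p\le(\nrm{x}+\theta\nrm{y})^p$. Hence $\nrm{y}\le2\nrm{x}+\theta\nrm{y}$, and so
\begin{equation}\label{eq:loc}
\nrm{y}\le\frac{2\nrm{x}}{1-\theta}\quad\text{and}\quad\gf(y)\le h(x),\qquad\forall y\in S.
\end{equation}
Thus $S$ is compact, and lower semicontinuity yields $\emptyset\ne\hope(x)\subseteq S$. For $y\in\hope(x)$,
\[
\gf(y')-\gf(y)\ge h(x-y)-h(x-y')=\langle\nabla h(x-y),y'-y\rangle+o(\nrm{y'-y}),
\]
so $\nabla h(x-y)\in\partial\gf(y)$. Since $\nrm{\nabla h(x-y)}=\frac1\gamma\nrm{x-y}^{p-1}$, all the required bounds follow from \eqref{eq:loc} once $\nrm{x}$ is small.
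\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the smoothness of HOME}\label{sec:diff}
We first prove the main theorem and check that it contains the statements of \cite{KA}. We then turn to $q<p$.

\subsection{Differentiability and weak smoothness for $q\ge p$}

\begin{theorem}[Differentiability and weak smoothness of HOME]\label{th:main}
Let $p>1$ and $q\ge\max\{2,p\}$, and let $\gf:\R^n\to\Rinf$ be lsc with $\gf(0)=0$. Assume that $0$ is a $p$-calm point with constant $M$, and that $\gf$ is $q$-prox-regular at $0$ for $0$ with constants $\varepsilon$ and $\rho$. Let $0<\gamma<\frac1{pM}$ and, if $p\ge2$, let also $\gamma\rho<c_p$. Then there are an open ball $U\subseteq\mb(0;\varepsilon)$ about $0$ and constants $L,\mathcal L>0$ such that:
\begin{enumerate}
\item\label{main:a} $\hope$ is single-valued on $U$, and
\[
\nrm{\hope(x_1)-\hope(x_2)}\le L\nrm{x_1-x_2},\qquad\forall x_1,x_2\in U;
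\]
\item\label{main:b} $\env\in\mathcal C^1(U)$, with $\nabla\env(x)=\frac1\gamma J\big(x-\hope(x)\big)$;
\item\label{main:c} $\nrm{\nabla\env(x_1)-\nabla\env(x_2)}\le\mathcal L\nrm{x_1-x_2}^{\min\{1,p-1\}}$ for all $x_1,x_2\in U$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le\frac12$, so that \eqref{eq:hypo} holds with $r=\max\{2,p\}$ in place of $q$. If $p\ge2$, set $\delta:=1$ and $c:=c_p$. If $p<2$, set $c:=\delta^{p-2}$, with $\delta>0$ so small that $\gamma\rho<\alpha c$. In both cases $\gamma\rho<\alpha c$, and Lemma~\ref{lem:ineq}~\ref{ineq:a} gives
\begin{equation}\label{eq:weight}
c\nrm{v}^{r-2}\le m\le C\nrm{v}^{\alpha-1},\qquad\text{where } C:=\max\{1,c_p\}.
\end{equation}
Let $U$ be the ball provided by Lemma~\ref{lem:loc} for these $\varepsilon$ and $\delta$.

\ref{main:a} Take $x_i\in U$ and any $y_i\in\hope(x_i)$, $i=1,2$. Set
\[
u_i:=x_i-y_i,\qquad v:=u_1-u_2,\qquad w:=x_1-x_2,
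\]
so that $y_1-y_2=w-v$. Suppose $v\ne0$. We apply Lemma~\ref{lem:ineq} to $a=u_1$, $b=u_2$, and \eqref{eq:hypo} to the pairs $(y_i,\frac1\gamma J(u_i))\in G_\varepsilon$. This gives
\begin{align*}
\alpha m\nrm{v}^2\le\langle J(u_1)-J(u_2),v\rangle
&\le\langle J(u_1)-J(u_2),w\rangle+\gamma\rho\nrm{w-v}^r\\
&\le\beta m\nrm{v}\nrm{w}+\gamma\rho(\nrm{v}+\nrm{w})^r.
\end{align*}
Divide by $m\nrm{v}^2$, which is at least $c\nrm{v}^r$ by \eqref{eq:weight}. With $t:=\nrm{w}/\nrm{v}$, we obtain
\begin{equation}\label{eq:scalar}
\alpha\le\beta t+\frac{\gamma\rho}{c}(1+t)^r.
\end{equation}
The right-hand side is continuous in $t$ and smaller than $\alpha$ at $t=0$. Hence $t\ge\tau$ for some $\tau>0$ depending only on $p$ and $\gamma\rho/c$. In other words,
\begin{equation}\label{eq:res}
\nrm{v}\le\tau^{-1}\nrm{w},
\end{equation}
which is also true if $v=0$. Therefore $\nrm{y_1-y_2}\le(1+\tau^{-1})\nrm{x_1-x_2}$. Taking $x_1=x_2$ shows single-valuedness.

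\ref{main:b} Let $x,x'\in U$ have proximal points $y,y'$. Using each of $y,y'$ as a competitor in the other minimization problem, we get
\[
h(x'-y')-h(x-y')\le\env(x')-\env(x)\le h(x'-y)-h(x-y).
\]
As $x'\to x$, we have $y'\to y$ by Assertion~\ref{main:a}. Since $h\in\mathcal C^1(\R^n)$, the mean value theorem shows that both bounds equal $\langle\nabla h(x-y),x'-x\rangle+o(\nrm{x'-x})$. Thus $\nabla\env(x)=\nabla h(x-y)$, which is continuous in $x$.

\ref{main:c} In the notation above, the two gradients coincide if $v=0$. Otherwise, Lemma~\ref{lem:ineq}~\ref{ineq:b}, \eqref{eq:weight}, and \eqref{eq:res} yield
\[
\gamma\nrm{\nabla\env(x_1)-\nabla\env(x_2)}\le\beta m\nrm{v}\le\beta C\nrm{v}^{\alpha}\le\beta C\tau^{-\alpha}\nrm{w}^{\alpha}.\qedhere
\]
\end{proof}

The two differentiability theorems and the two weak smoothness theorems of \cite[Section~4]{KA} make the same assumptions on $\gf$ as Theorem~\ref{th:main}. All four require $\gamma<2^{1-p}/(pM)$, together with the conditions in Table~\ref{tab:KA}. Each asserts its conclusion on \emph{some} neighborhood $U$ of $0$. The weak smoothness theorems also name H\"older constants $L_p,\mathcal L_p>0$, which depend only on $p,q,\gamma,\rho,\varepsilon$. The next corollary allows arbitrary positive constants, and hence these.

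\begin{table}[ht]
\centering\small
\caption{The four theorems of \cite{KA}. The constant $\kappa_p>0$ is defined there, and $\kappa_2=1$.}\label{tab:KA}
\smallskip
\begin{tabular}{llll}
\toprule
Range & Further condition & HOPE (single-valued) & Gradient of HOME\\
\midrule
$1<p\le2\le q$ & $\gamma\rho<1$ if $p=2$ & continuous & continuous\\
$2\le p\le q$ & $\gamma\rho<2^{3-2p}$ & continuous & continuous\\
$1<p\le2\le q$ & $\gamma\rho<\kappa_p(2\varepsilon)^{p-2}$, $\varepsilon<1/2$ & $1/q$-H\"older & $(p-1)/q$-H\"older\\
$2\le p\le q$ & $\gamma\rho<2^{3-2p}$, $\varepsilon<1/2$ & $1/q$-H\"older & $1/q$-H\"older\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[The theorems of Kabgani and Ahookhosh]\label{cor:KA}
Let $p$, $q$, and $\gf$ be as in Theorem~\ref{th:main}, let $0<\gamma<2^{1-p}/(pM)$, and assume the conditions in any one row of Table~\ref{tab:KA}. Then, for any $L_p,\mathcal L_p>0$, there is an open neighborhood $U\subseteq\mb(0;\varepsilon)$ of $0$ on which $\hope$ is single-valued, $\env$ is continuously differentiable, and, for all $x_1,x_2\in U$,
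\begin{align*}
\nrm{\hope(x_1)-\hope(x_2)}&\le L_p\nrm{x_1-x_2}^{1/q},\\
\nrm{\nabla\env(x_1)-\nabla\env(x_2)}&\le\mathcal L_p\nrm{x_1-x_2}^{\min\{1,p-1\}/q}.
\end{align*}
\end{corollary}
\begin{proof}
We have $2^{1-p}<1$ and $c_2=1$, and $2^{3-2p}\le c_p$ because $p-1\le2^{p-1}$. So Theorem~\ref{th:main} applies in every row. Shrink $U$ until its diameter $D$ satisfies $LD^{1-1/q}\le L_p$ and $\mathcal LD^{\alpha-\alpha/q}\le\mathcal L_p$.
\end{proof}

\begin{remark}[Optimality of the exponents]\label{rem:sharp}
For $\gf=0$, HOPE is the identity, so the exponent in Theorem~\ref{th:main}~\ref{main:a} cannot be raised. For the indicator function of $\{0\}$, we have $\nabla\env=\frac1\gamma J$, which is not H\"older continuous of any order above $\min\{1,p-1\}$ on any ball about $0$. Both functions satisfy the assumptions for all $q$, $M$, $\varepsilon$, and $\rho$.
\end{remark}

\subsection{The case $q<p$}
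The proof of the theorems of \cite{KA} is now complete. To go beyond their range, we show that for $q>2$ the error term in \eqref{eq:hypo} can be dropped. The subdivision argument is the classical one behind the convexity of paraconvex functions of order greater than two; cf.\ \cite{Rolewicz}. We apply it to the quadratic proximal operator. The resulting monotonicity is the property that characterizes variational convexity \cite{Rock19}; see \cite{PhatRock} for related convexity criteria obtained through Moreau envelopes.

\begin{proposition}[Local monotonicity for $q>2$]\label{prop:mono}
Let $\gf:\R^n\to\Rinf$ be lsc with $\gf(0)=0$ and $q$-prox-regular at $0$ for $0$, with $q>2$ and constants $\varepsilon$ and $\rho$. Then there is $\eta\in(0,\varepsilon)$ such that $\langle\zeta_1-\zeta_2,y_1-y_2\rangle\ge0$ for all $(y_1,\zeta_1),(y_2,\zeta_2)\in G_\eta$.
\end{proposition}
\begin{proof}
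We may assume $\varepsilon\le\frac12$. Let $\psi(y):=\gf(y)$ if $\nrm{y}\le\varepsilon/2$ and $\psi(y):=+\infty$ otherwise. Then $\psi$ is lsc and has the same set $G_{\varepsilon/2}$ as $\gf$. By \eqref{eq:qprox},
\begin{equation}\label{eq:psi}
\psi(y')\ge\psi(y)+\langle\zeta,y'-y\rangle-\frac\rho2\nrm{y'-y}^2,\qquad\forall(y,\zeta)\in G_{\varepsilon/2},\ \forall y'\in\R^n.
\end{equation}
Hence $\psi$ is $2$-prox-regular at $0$ for $0$, and $0$ is a $2$-calm point of $\psi$ with constant $(\rho+1)/2$. Set $\lambda:=1/(\rho+2)$ and $P:=\mathbf{prox}^2_{\lambda\psi}$. By Theorem~\ref{th:main} and Lemma~\ref{lem:loc} with $p=2$, there is an open ball $V$ about $0$ on which $P$ is single-valued and $L$-Lipschitz, and
\[
\big(P(z),(z-P(z))/\lambda\big)\in G_{\varepsilon/2},\qquad\forall z\in V.
\]
Choose $\eta\in(0,\varepsilon/2]$ with $\mb(0;(1+\lambda)\eta)\subseteq V$. For $(y_i,\zeta_i)\in G_\eta$, $i=1,2$, set $z_i:=y_i+\lambda\zeta_i\in V$. Expanding the square and using \eqref{eq:psi}, we find
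\[
\psi(y')+\frac{\nrm{z_i-y'}^2}{2\lambda}\ge\psi(y_i)+\frac{\nrm{z_i-y_i}^2}{2\lambda}+\nrm{y'-y_i}^2,\qquad\forall y'\in\R^n,
\]
so $P(z_i)=y_i$.

Set $w:=z_1-z_2$ and $d:=y_1-y_2$. Divide the segment from $z_2$ to $z_1$ into $N$ equal parts, and let $d_1,\dots,d_N$ be the increments of $P$ over them. Then $\sum_kd_k=d$ and $\nrm{d_k}\le L\nrm{w}/N$, so \eqref{eq:hypo} gives
$\langle w/N-d_k,d_k\rangle\ge-\lambda\rho(L\nrm{w}/N)^q$.
We sum over $k$, multiply by $N$, and use $\nrm{d}^2\le N\sum_k\nrm{d_k}^2$ to obtain
\[
\lambda\langle\zeta_1-\zeta_2,d\rangle=\langle w,d\rangle-\nrm{d}^2\ge-\lambda\rho(L\nrm{w})^qN^{2-q}.
\]
Letting $N\to\infty$ proves the claim.
\end{proof}

\begin{corollary}[Smoothness of HOME for $q>2$ and all $p>1$]\label{cor:open}
Let $\gf$ be as in Proposition~\ref{prop:mono}, let $p>1$, and let $0$ be a $p$-calm point of $\gf$ with constant $M$. Then the conclusions of Theorem~\ref{th:main} hold for every $\gamma\in(0,\frac1{pM})$.
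\end{corollary}
\begin{proof}
The proof of Theorem~\ref{th:main} uses $q$-prox-regularity only through \eqref{eq:hypo} with exponent $r$. By Proposition~\ref{prop:mono}, this inequality holds on $G_\eta$ with $\rho=0$, and then the condition on $\gamma\rho$ is automatic.
\end{proof}

It remains to consider $q=2<p$. In \cite{KA}, the function $y^4-y^2$ is shown to have a nondifferentiable HOME at $0$ for $p>2$, but the origin is not a $p$-calm point of it. The next example satisfies both assumptions.

\begin{example}[Nondifferentiability of HOME for $q=2<p$]\label{ex:fail}
Let $\gf:\R\to\R$ be given by
\[
\gf(y):=\max\Big\{0,\ \sup_{k\in\mathbb N}\,(y-2^{-k})(2^{1-k}-y)\Big\}.
\]
The function $\gf(y)+y^2$ is a supremum of $y^2$ and affine functions, hence convex. Thus \eqref{eq:qprox} holds with $q=\rho=2$. Since $0$ is a global minimizer, $0\in\partial\gf(0)$ and $0$ is a $p$-calm point with any constant $M>0$.

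Let $p>2$, $\gamma>0$, and $k\in\mathbb N$. Set $\ell:=2^{-k-1}$, $x:=3\ell$, and $F(s):=\gf(x+s)+h(s)$. For $|s|\le\ell$ we have $F(s)=\ell^2-s^2+h(s)$, while for $|s|>\ell$ we have $F(s)>h(\ell)=F(\ell)$. The set of minimizers of $F$ is therefore nonempty and symmetric. It does not contain $0$, because $p>2$. So $\hope(x)$ contains two points $x\pm s$ with $s\ne0$.

For each $y\in\hope(x)$, the function $\gf(y)+h(\cdot-y)$ majorizes $\env$ and agrees with it at $x$. A derivative of $\env$ at $x$ would thus equal both $h'(s)$ and $h'(-s)$, which is impossible. Since $x\to0$ as $k\to\infty$, HOME is not differentiable on any neighborhood of $0$, whatever the value of $\gamma$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:disc}
The differentiability and weak smoothness of HOME both follow from \eqref{eq:scalar}, which forces the residual $x-\hope(x)$ to be Lipschitz continuous in $x$. The difference between $p<2$ and $p\ge2$ enters only through the bounds \eqref{eq:weight} on one integral. For $q\ge2$, Theorem~\ref{th:main}, Corollary~\ref{cor:open}, and Example~\ref{ex:fail} give a complete answer: $p$-calmness and $q$-prox-regularity guarantee local differentiability of HOME for small $\gamma$ exactly when $p\le2$ or $q>2$.

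As in \cite{KA}, the results are local and make no claim about the size of $U$. We have not optimized $L$ and $\mathcal L$. The range $q\in(1,2)$ lies outside Definition~\ref{def:reg} and is not treated here.

\end{document}
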